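# A Short Proof of Consistency for Non-Parametric Maximum Likelihood on a Compact Class of Densities

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of the consistency theorem of Crawford and Saunders [4, Theorem 2]. We work under their conditions and two conventions that their proof uses tacitly: convergence of equivalence classes forces convergence of their versions off an exceptional set, and every class has a countable neighborhood base. The proof takes two limits in the inequality defining the estimate. It needs no covering of the alternatives and no uniform bound for the likelihood on closed sets. Two appendices, not needed for the proof, show that the second convention follows from the first when the σ-field is countably generated, and that the theorem is false if the first is deleted.

## 1. The Space of Densities

Let $(\Omega,\mathcal B,\mu)$ be a σ-finite measure space. A density is a measurable function $g\ge0$ with $\int g\,d\mu\le1$. As in [4], the model $\mathcal E$ lies in a compact space $\mathcal L$ of densities. Write $Pg$ for the class of members of $\mathcal L$ equal to $g$ almost everywhere, and $K$ for the space of these classes. With the quotient topology, $K$ is compact. Apart from compactness, we use only two properties of this topology.

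**(A)** Each $g\in\mathcal L$ has a $\mu$-null exceptional set $B_g$ such that, for any net in $\mathcal L$, $Ph_\alpha\to Pg$ implies $h_\alpha(x)\to g(x)$ for all $x\notin B_g$.

**(B)** Each point of $K$ has a countable neighborhood base.

Both are used in [4], although they are not among its numbered conditions. Lemma 1 of that paper is applied at arbitrary points of $K$, with a sequence of neighborhoods shrinking to the point; this is (B). Its proof picks arbitrary densities from these neighborhoods and takes them to converge off a fixed null set; this is (A). If no two members of $\mathcal L$ agree almost everywhere, (A) is already part of the definition of the topology in [4]. Sections 4 and 5 examine both conventions.

The following observation goes back, for pointwise compact sets of functions, to A. Ionescu Tulcea [8].

**Lemma 1.** *Under (A) and (B), the compact space $K$ is metrizable. In particular, it has a countable base.*

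**Proof.** Take a finite measure $\nu$ with the same null sets as $\mu$. Then
$$d(Pg,Ph)=\int|e^{-g}-e^{-h}|\,d\nu$$
is a metric on $K$. By (A) and bounded convergence, the identity map $K\to(K,d)$ is sequentially continuous, and so by (B) it is continuous. A continuous bijection from a compact space onto a metric space is a homeomorphism. ∎

## 2. Consistency of the Estimate

Let $X_1,X_2,\dots$ be independent, with common law $F$ and density $f\in\mathcal E$. For a function $\varphi$ on $\Omega$ and a set $U\subset K$, put
$$E\varphi=\int\varphi\,dF,\qquad E_n\varphi=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad s_U(x)=\sup_{Ph\in U}h(x).$$

The proof in [4] follows Wald [11]. So do the shortest self-contained proofs known to us, those of van der Vaart [10, Theorem 5.14] and Chen [3, Sections 2.1–2.2]; see also Chafaï and Concordet [2]. For almost sure convergence, that scheme has five steps.

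1. Show that $E\log s_U$ decreases to $E\log g$ as $U$ shrinks to $Pg$.
2. Choose for each $Pg\ne Pf$ a neighborhood $U$ with $E\log s_U<E\log f$.
3. Cover the complement of a neighborhood $V$ of $Pf$ by finitely many of these.
4. Use the strong law to bound the likelihood uniformly on that complement, and conclude that the estimate eventually lies in $V$.
5. Shrink $V$ and collect the null sets.

We apply the strong law first, on a countable base chosen before the data are seen. One null set then serves at every point of $K$, including a limit point that depends on the sample. Steps 2–5 are replaced by a passage to the limit along a subsequence.

This order of limits is borrowed from the theory of epi-convergence; see Artstein and Wets [1], Korf and Wets [9] and, for maximum likelihood, Hess [7]. There consistency is deduced from a strong law for random semicontinuous functions, which has to be proved first. We need no such theorem, and no joint measurability in the density and the observation. The envelopes $s_U$ and step 1 are Wald's. The simplification lies in the steps removed, and no new analytic tool is claimed.

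We keep the numbering of the conditions in [4]. Condition 1 there asks that the quotient of $\mathcal E$ be first countable, locally compact and Hausdorff. We need nothing from it beyond (B). The other two are needed only for the true density $f$.

**Condition 2.** $E\log f$ is finite, and $E\log g<E\log f$ whenever $Pg\neq Pf$.

**Condition 3.** If $Pg\ne Pf$, then for all sufficiently small neighborhoods $U$ of $Pg$ the function $\log s_U$ is measurable and has an $F$-integrable majorant.

We use the ordinary strong law in the following form. If $\varphi$ is measurable and has an $F$-integrable majorant, then $E_n\varphi\to E\varphi\in[-\infty,\infty)$ almost surely. (When $E\varphi=-\infty$, apply the integrable case to $\max(\varphi,-m)$ and let $m\to\infty$.)

**Theorem 1.** *Let $K$ be compact, and assume (A), (B) and Conditions 2 and 3. Let $f_n\in\mathcal L$ depend on the sample in any way, and suppose that for some $c>0$ and all $n$*
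$$\prod_{i=1}^n f_n(X_i)\ \ge\ c\prod_{i=1}^n f(X_i).\tag{2.1}$$
*Then $Pf_n\to Pf$ outside an event of probability zero.*

**Proof.** By Lemma 1, fix a countable base of $K$. Let $\mathcal U$ consist of the basic sets $U$ for which $\log s_U$ is measurable and has an $F$-integrable majorant. Almost surely,
$$E_n\log f\to E\log f\qquad\text{and}\qquad E_n\log s_U\to E\log s_U\quad\text{for all }U\in\mathcal U.$$
Fix a sample sequence for which this holds.

If $Pf_n\not\to Pf$, then, since $K$ is compact and metrizable, a subsequence converges to some $Pg\ne Pf$. By Condition 3, $Pg$ has a neighborhood base $U_1\supset U_2\supset\cdots$ in $\mathcal U$. For each $k$ we have $Pf_n\in U_k$ for infinitely many $n$. For those $n$ we have $f_n\le s_{U_k}$, so (2.1) gives
$$E_n\log f+\frac{\log c}{n}\ \le\ E_n\log s_{U_k}.$$
Letting $n\to\infty$ through those values, we get $E\log f\le E\log s_{U_k}$. Now let $k\to\infty$. By (A), $s_{U_k}\downarrow g$ off $B_g$. Since $\log s_{U_1}$ has an integrable majorant, monotone convergence gives $E\log f\le E\log g$. This contradicts Condition 2. ∎

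The discarded event depends neither on $c$ nor on the estimates, which need not be measurable. The proof is unchanged if $c$ is replaced by positive numbers $c_n$, possibly random, with $n^{-1}\log c_n\to0$.

The estimates also converge almost surely in $L^1(\mu)$. Indeed, $\int f_n\,d\mu\le1=\int f\,d\mu$, so by (A) and dominated convergence
$$\int|f_n-f|\,d\mu\le2\int(f-f_n)^+\,d\mu\to0.$$

## 3. Application to a Bounded Monotone Density

We illustrate the hypotheses with a bounded form of Grenander's problem [6], for which the conclusion is well known. Let $\mu$ be Lebesgue measure on $(0,\infty)$, and let $\mathcal L$ consist of the right continuous nonincreasing densities bounded by a constant $M$. Distinct members differ on a set of positive measure, so $K=\mathcal L$.

Convergence of sequences at the continuity points of the limit is given by a metric. In this metric $\mathcal L$ is compact, by Helly's selection theorem and Fatou's lemma. Thus (B) holds, and (A) holds with $B_g$ the set of discontinuities of $g$. Each $s_U$ is nonincreasing and at most $M$, which gives Condition 3.

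Suppose the true density $f\in\mathcal L$ has $E\log f>-\infty$. Since $\log t\le t-1$, with equality only at $t=1$,
$$E\log(g/f)\le\int_{\{f>0\}}g\,d\mu-1\le0 .$$
Equality throughout forces $g=f$ almost everywhere on $\{f>0\}$, and then $g$ has no mass left elsewhere. This gives Condition 2. Hence estimates in $\mathcal L$ satisfying (2.1) converge to $f$ almost surely, at its continuity points and in $L^1$.

## 4. Appendix, Countable Bases

For the usual sample spaces, (B) need not be assumed.

**Theorem 4.1.** *If $\mathcal B$ is countably generated, $K$ is compact and (A) holds, then $K$ has a countable base. In particular, (B) holds.*

**Proof.** Let $d$ be the metric defined in the proof of Lemma 1. We first show that every closed set $C\subset K$ is $d$-closed. Suppose $Pg_n\in C$ and $d(Pg_n,Pg)\to0$. Passing to a subsequence, we may assume $g_n\to g$ almost everywhere. By compactness a subnet of $(Pg_n)$ converges to some $Ph\in C$, and (A) gives $h=g$ almost everywhere. So $Pg\in C$.

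The space $(K,d)$ embeds isometrically in $L^1(\nu)$, which is separable because $\mathcal B$ is countably generated. Open subsets of $K\times K$ are therefore open for a separable metric. Consequently any family of them has a countable subfamily with the same union.

By (A), limits of nets in $K$ are unique, so $K$ is Hausdorff. The complement of the diagonal in $K\times K$ is thus a union of rectangles $V\times W$ with $V,W$ open and disjoint, and countably many rectangles $V_j\times W_j$ suffice. The sets $V_j,W_j$ generate a Hausdorff topology with a countable base. It is coarser than the compact topology of $K$, and hence equal to it. ∎

The last step is a form of Arhangel'skii's argument on compact spaces with a countable network; see [5, Section 3.1].

Suppose, for example, that $\mathcal B$ is the Borel field of a separable metric space and $\mathcal L$ contains just one version of each of its densities. Then Theorems 1 and 4.1 give Theorem 2 of [4] exactly as printed, and without Condition 1. We do not decide whether (B) can be omitted for arbitrary σ-fields. The proof in [4] does not cover that case either.

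## 5. Appendix, On the Choice of Versions

In [4], consistency means that the set of samples on which convergence fails is contained in a null set. No measurability is required of the estimate. We show that if pointwise convergence is required only in $\mathcal L$, and not in the quotient as in (A), the conclusion can fail.

**Theorem 5.1.** *There is a class $\mathcal E=\mathcal L$ of Borel densities on $[0,1)$, compact and Hausdorff under pointwise convergence and satisfying (B) and Conditions 1–3, for which some estimates satisfying (2.1) are not consistent in this sense.*

**Proof.** Regard $\Omega=[0,1)$ as the circle, with Lebesgue measure $\mu$, and let $\lambda$ be the product measure on $\Omega^{\mathbb N}$. By a recursion of Bernstein's type we construct a partition $\mathcal A$ of $\Omega$ into countable sets such that
$$T=\bigcup_{A\in\mathcal A}A^{\mathbb N}$$
lies in no null set.

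List the compact subsets of $\Omega^{\mathbb N}$ of positive measure as $C_\alpha$, $\alpha<\mathfrak c$, where $\mathfrak c$ is the cardinal of the continuum. Suppose countable sets $A_\beta$ have been chosen for $\beta<\alpha$. By translation invariance and Fubini's theorem, there is a sequence $(x_i)$ for which the closed set $\{t:(x_i+t)_{i\ge1}\in C_\alpha\}$ has positive measure, and hence cardinality $\mathfrak c$. Fewer than $\mathfrak c$ values of $t$ put some $x_i+t$ in an earlier $A_\beta$. Choose any other $t$ in this closed set, and let $A_\alpha=\{x_i+t:i\ge1\}$.

Complete the disjoint family $(A_\alpha)$ to a partition by adding singletons. Then $T$ meets every $C_\alpha$, so by inner regularity it lies in no null set.

Let $f=1$, and let $g$ equal $1/2$ on $[0,1/2)$ and $3/2$ elsewhere. Take
$$\mathcal E=\mathcal L=\{f,g\}\cup\{g+1_A:A\in\mathcal A\},$$
with all exceptional sets empty. Every neighborhood of $g$ contains all but finitely many of the functions $g+1_A$, so $\mathcal L$ is compact. It is Hausdorff, $f$ is isolated, and $K=\{Pf,Pg\}$ is discrete. Thus (B) and Condition 1 hold. Condition 2 holds for either true class by the inequality in Section 3. Condition 3 holds because each envelope over a nonempty set is $1$ or $g+1$.

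Sample from $f$. Put $f_n=g+1_A$ if $X_1,\dots,X_n$ all lie in one $A\in\mathcal A$, and $f_n=f$ otherwise. Then (2.1) holds with $c=1$, but on $T$ we have $Pf_n=Pg$ for every $n$. ∎

The same issue arises for the unimodal class in Section 3 of [4], about whose consistency we make no claim. The uniform density on $[0,1]$ remains unimodal when raised to $M>1$ at any one point of that interval. For the class as defined there, both (A) and the relation (1.1) on which the proof in [4] rests therefore fail.
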